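\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Res}{\mathcal R}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{argmin}

\title{Accelerated Proximal Riemannian EXTRA: An $\tilde{\mathcal O}(1/K^4)$ Rate\\ for Distributed Subanalytic Optimization on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
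\maketitle

\begin{abstract}
Distributed composite optimization on compact manifolds covers sparse principal component analysis and related learning problems. Existing algorithms come with an $\mathcal O(1/K)$ bound on a squared stationarity measure, most recently stated for the proximal Riemannian gradient EXTRA algorithm (PR-EXTRA). We propose a randomized accelerated algorithm, APR-EXTRA, with the same cost per iteration. Its squared KKT residual is $\tilde{\mathcal O}(\gamma^{-2}K^{-4})$ after $K$ iterations, where $\gamma$ is the spectral gap, whenever the total objective is subanalytic on the manifold. This includes polynomial and analytic costs with $\ell_1$, $\ell_{2,1}$ or nuclear norm regularization on the Stiefel manifold. The number of communication rounds thus falls from $\mathcal O(\epsilon^{-2})$ to $\tilde{\mathcal O}(\epsilon^{-1/2})$, the order known for convex problems. No convexity, nondegeneracy or \L{}ojasiewicz exponent is assumed. The constant depends on the manifold and the problem class, but not on the data or the number of nodes. The proof combines a random linear perturbation, a finiteness principle for Lipschitz selections and a discrete virial identity.
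\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. Communication is often the scarce resource, so algorithms are compared by the number of rounds needed for a given accuracy.

In Euclidean spaces, EXTRA \cite{extra} and its proximal version \cite{pgextra} converge exactly with a constant stepsize. For convex problems, momentum improves the dependence on both the objective and the network \cite{ogt,dcat}, and a gradient of norm $\epsilon$ can be found in $\tilde{\mathcal O}(\epsilon^{-1/2})$ centralized steps \cite{nesterov}. For nonconvex problems the known gain is smaller. Momentum reduces $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-7/4})$ when the Hessian is Lipschitz \cite{lilin}, a condition that excludes nonsmooth regularizers.

On compact manifolds, smooth distributed problems are treated in \cite{drgta,denghu}. For composite problems, the work \cite{proxgt} combines gradient tracking and multi-step consensus with the tangent proximal step of \cite{manpg}, and needs $\mathcal O(\epsilon^{-2})$ iterations. Xiong, Ouyang, You, Shi and Wu \cite{source} propose PR-EXTRA, which communicates once per iteration, and state an $\mathcal O(1/K)$ rate for a squared measure. This is again $\mathcal O(\epsilon^{-2})$, as is the recent bound for a centralized single-loop Riemannian ADMM \cite{radmm}.

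Lipschitz gradients alone are unlikely to allow more. On $\R^d$, the order $\epsilon^{-2}$ is optimal up to logarithms for every fixed $d\ge6$ \cite{fixeddim}. However, the problems that motivate these algorithms are semialgebraic. For smooth functions of this kind, the work \cite{josz} shows that centralized gradient descent has the squared rate $o(1/K^2)$. The work \cite{kl} gives asymptotic rates for Euclidean gradient tracking in terms of the Kurdyka--\L{}ojasiewicz exponent and constant of the instance. Such rates may be linear, but they are not uniform in the data. Uniformly, PR-EXTRA cannot beat $1/K^2$ even for principal component analysis (Section \ref{sec5}). This raises the question of whether nonconvex, nonsmooth problems on manifolds admit the full acceleration of the convex case.

We show that they do. The contributions are as follows.

(1) Algorithmically, we give a corrected loopless iteration and build APR-EXTRA on it. An iteration uses at most one message per node, one local gradient, one tangent proximal step and one projection onto the manifold. A momentum update is made on a fixed schedule, without function values or line searches.

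(2) Theoretically, we prove that APR-EXTRA finds an $\epsilon$-stationary solution of a subanalytic problem in $\mathcal O(\gamma^{-1/2}\epsilon^{-1/2}\log^{5/2}(1/\epsilon))$ iterations, with all inner iterations counted. The bound is uniform over definable families of problems. To our knowledge, such a bound is new for momentum methods even with one node and no regularizer. Without subanalyticity, the loopless iteration has the rate $\mathcal O(1/K)$, and APR-EXTRA keeps it up to one logarithm.

Section \ref{sec2} formulates the problem and Section \ref{sec3} develops the algorithms. Section \ref{sec4} contains the convergence results, Section \ref{sec5} applies them to two examples, and Section \ref{sec6} concludes. The proofs are in the appendices.

\textit{Notations.} Matrices are identified with vectors in $\R^N$. For a compact smooth submanifold $\M\subset\R^N$ of diameter $\Delta>0$, the tangent and normal spaces at $x$ are $T_x$ and $N_x$, with orthogonal projections $\PP_{T_x}$ and $\PP_{N_x}$. The point $\PP_\M(z)$ is a nearest point of $\M$ to $z$, with ties broken by a fixed measurable rule. For $\bm x=(x_1,\dots,x_n)$ we write $\hat x=\frac1n\sum_ix_i$ and $\rms{\bm x}^2=\frac1n\sum_i\|x_i\|^2$. A single vector is identified with the constant tuple. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

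\section{Preliminaries and Problem Formulation}\label{sec2}

This section describes the network, the assumptions on the objective and the stationarity measure.

\subsection{Graph Theory}

The $n$ nodes communicate over an undirected graph with weights $W=[w_{ij}]$, where $w_{ij}=0$ for distinct nonadjacent nodes.

\begin{assumption}\label{a1}
The matrix $W$ is symmetric, nonnegative and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ are at most $1-\gamma$, where $\gamma\in(0,1]$.
\end{assumption}

\subsection{Problem Formulation}

The nodes solve
\begin{equation}\label{prob}
\min_{x\in\M}\ h(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where $f_i$ is known only to node $i$. Since $\M$ is compact and smooth, we can fix $R\in(0,\Delta]$ such that, for all $x,y\in\M$ and $\nu\in N_x$,
\begin{equation}\label{geom}
|\ip{\nu}{y-x}|\le\frac{\|\nu\|}{2R}\|y-x\|^2,\qquad \|\PP_{T_x}-\PP_{T_y}\|\le\frac{\|x-y\|}{R}.
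\end{equation}

\begin{assumption}\label{a2}
Each $\nabla f_i$ is $L_f$-Lipschitz on the convex hull of $\M$, and $\frac1n\sum_i\max_\M\|\nabla f_i\|^2\le L_g^2$.
\end{assumption}

\begin{assumption}\label{a3}
The function $r:\R^N\to\R$ is convex and $L_r$-Lipschitz.
\end{assumption}

These conditions hold in the setting of \cite{source}. We put $L=L_f+(L_g+L_r)/R$ and $h^*=\min_\M h$, so that
\begin{equation}\label{osc}
h-h^*\le(L_g+L_r)\Delta+L_f\Delta^2/2\le L\Delta^2\quad\text{on }\M.
\end{equation}

Acceleration needs one more condition. We call a set \emph{definable} if it is globally subanalytic, and a function definable if its graph is \cite{vdm}. Semialgebraic sets and functions are definable, as are compact analytic submanifolds and analytic functions on them. The class is closed under first-order formulas, and hence under sums, derivatives and partial minimization. A family $\{h_\pi\}$ with a finite-dimensional parameter $\pi$ is definable if $(\pi,x)\mapsto h_\pi(x)$ is.

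\begin{assumption}\label{a4}
The manifold $\M$ is definable, and the restriction of $h$ to $\M$ belongs to a definable family $\mathcal H$.
\end{assumption}

The family may consist of a single function. It may also consist of all polynomials of a given degree plus all multiples of a semialgebraic norm. The individual $f_i$ need not be definable.

For $x\in\M$, let $G(x)=\dist(0,\PP_{T_x}(\nabla f(x)+\partial r(x)))$. The point $x$ is stationary if $G(x)=0$.

\begin{definition}
For $x_i\in\M$ and $\eta_i\in T_{x_i}$, the KKT residual is given by
\[
\Res(\bm x,\bm\eta)^2=\frac1n\sum_{i=1}^n\dist^2\big(0,\PP_{T_{x_i}}(\nabla f(x_i)+\partial r(x_i+\eta_i))\big)+L^2\rms{\bm x-\hat x}^2+L^2\rms{\bm\eta}^2.
\]
The pair $(\bm x,\bm\eta)$ is an $\epsilon$-stationary solution if $\Res(\bm x,\bm\eta)\le\epsilon$.
\end{definition}

Since $\rms{\bm x-\PP_\M(\hat x)}\le2\rms{\bm x-\hat x}$, the residual also controls the consensus error used in \cite{source}.

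\section{Algorithm Development}\label{sec3}

We first explain why PR-EXTRA has to be modified and give a loopless replacement. We then add momentum.

\subsection{Loopless Proximal Riemannian EXTRA Algorithm}

Theorem 4.1 of \cite{source} bounds a measure that contains $\|\grad f\|^2$, where $\grad f(x)=\PP_{T_x}\nabla f(x)$. This cannot hold as stated. Let $\M$ be the unit circle, $f_i(x)=x^{(2)}$ and $r(x)=\lambda|x^{(2)}|$, and start all nodes at $(1,0)$. With gradient stepsize $\alpha'$ and proximal stepsize $\tau'$, PR-EXTRA first moves to $(1,-\alpha')/\sqrt{1+\alpha'^2}$. If $\alpha'\sqrt{1+\alpha'^2}\le\lambda\tau'$, the proximal step and the projection return exactly to $(1,0)$. Hence $\|\grad f\|=1$ at every iterate.

For $\lambda=2$ and $\tau'=\alpha'\le1$, this fixed point is a global minimizer, so the measure must involve $\partial r$. For $\lambda=1/2$ and $\tau'=4\alpha'\le1$, it is not stationary.

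We therefore let the proximal step remember its last subgradient in a variable $\xi_i$. With $\sigma=\sqrt{\gamma/2}$ and $\beta=10^{-5}\sigma$, node $i$ computes
\begin{subequations}\label{base}
\begin{align}
x_{i,k}&=\PP_\M(z_{i,k}-\xi_{i,k}),\\
\eta_{i,k}&=\argmin_{\eta\in T_{x_{i,k}}}\ r(x_{i,k}+\eta)+\tfrac1{2\tau}\|\eta-\xi_{i,k}\|^2,\label{eta}\\
\xi_{i,k+1}&=\PP_{T_{x_{i,k}}}\xi_{i,k}-\eta_{i,k},\\
u_{i,k+1}&=(1-\beta)u_{i,k}+\beta\big(x_{i,k}-\tau\nabla f_i(x_{i,k})\big),\\
s_{i,k+1}&=(1-\sigma)^2s_{i,k}-\tfrac12\textstyle\sum_jw_{ij}(z_{i,k}-z_{j,k}),\label{gs}\\
z_{i,k+1}&=z_{i,k}+s_{i,k+1}+u_{i,k+1}-u_{i,k},\label{gz}
\end{align}
\end{subequations}
from $z_{i,0}=u_{i,0}=x_{i,0}\in\M$ and $s_{i,0}=\xi_{i,0}=0$. Only $z_{i,k}$ is transmitted. By \emph{gossip iterations} we mean \eqref{gs}--\eqref{gz} alone, with $\bm u$ constant, $\bm s_0=0$ and arbitrary $\bm z_0$.

The average $\hat z_k$ follows a normal map iteration, as in the Euclidean algorithms of \cite{hpn}, and our analysis adapts the merit function of \cite{om}. The momentum in \eqref{gs} is a form of loopless Chebyshev acceleration \cite{ogt}.

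\subsection{Accelerated Proximal Riemannian EXTRA Algorithm}

Let $\mu=10^4L\Delta^2/R^2$ and $\U=\{y:\dist(y,\M)<R/8\}$. On $\U$, define the scaled Moreau envelope
\begin{equation}\label{env}
\varphi(y)=\min_{x\in\M}\Big\{\frac{h(x)-h^*}{\mu}+\frac12\|x-y\|^2\Big\}.
\end{equation}
We use \eqref{base} to evaluate $\nabla\varphi$, in the manner of Catalyst schemes \cite{catalyst,dcat}. Momentum is applied to the tilted function
\[
\psi(y)=\varphi(y)+\ip{\omega}{y},
\]
where $\omega$ is a small random vector. For a target accuracy $\epsilon$, set
\begin{equation}\label{par}
b=\frac{\epsilon}{3\sqrt N\mu},\quad \ell=\log\frac1b,\quad \alpha=\frac1{3200\,\ell},\quad T=\Big\lceil\frac1{\sqrt{\alpha b}}\Big\rceil,\quad I=\Big\lceil\frac{(5C_0+6)\ell}{\sqrt\gamma}\Big\rceil,\quad\tau=\frac{c_0}L.
\end{equation}
The constants $c_0,C_0$ come from Lemma \ref{l2} and depend only on $\M$.

Let $\Pi$ be the Euclidean projection onto the cone $\{(v,m):\|v\|\le m\}$. For $\|v\|>m\ge0$, it is $\Pi(v,m)=\frac{\|v\|+m}2(v/\|v\|,1)$. The method is given in Algorithm \ref{alg}. Its random draws are independent and are common to all nodes, for instance through a shared seed.

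\begin{algorithm}[ht]
\caption{Accelerated Proximal Riemannian EXTRA (APR-EXTRA)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A common point $x_0\in\M$ and the parameters \eqref{par}.
\STATE Draw $\omega$ uniformly from $(-b,b)^N$. Set $q_i=x_0$.
\FOR{stage $=1,2,\dots$}
\STATE Set $v_i=0$ and $m_i=0$.
\FOR{step $k=0,\dots,T-1$}
\STATE Draw $t_k$ uniformly from $[0,1]$.
\STATE Obtain $\bm y$ by $I$ gossip iterations started at $\bm q+t_k\bm v$.
\STATE Run iterations $0,\dots,I$ of \eqref{base} with the costs $f_i+\frac\mu2\|\cdot-y_i\|^2$, started at $\PP_\M(y_i)$. Report the last pair $(\bm x,\bm\eta)$.
\STATE Set $q_i\leftarrow x_i-\omega$, and then $(v_i,m_i)\leftarrow\Pi\big(v_i-\alpha(1-t_k)(y_i-q_i),\,m_i\big)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
An \emph{iteration} always means one gossip iteration or one pass of \eqref{base}, and thus one communication round. Unlike \eqref{base}, APR-EXTRA has an inner loop, and we count all of its iterations.

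Evaluating the gradient at a random point makes the energy balance exact in expectation without a Lipschitz Hessian. Related randomizations appear in \cite{cmo,even}. The gradient step supplies dissipation, like the Hessian-driven damping of \cite{aabr}. The role of $\Pi$ is to make the peak kinetic energy of a stage at most a multiple of the decrease in that stage.
\end{remark}

\section{Convergence Analysis}\label{sec4}

We first analyze the loopless iteration. Next, we show that most level sets of $\psi$ are crossed by a Lipschitz vector field. Finally, we show that momentum cannot stall at such a level. Assumptions \ref{a1}--\ref{a3} are in force throughout.

\begin{lemma}\label{l1}
Let $\tau L\le10^{-4}$ and $\rms{\bm x_0-\hat x_0}\le R/16000$. Along \eqref{base} there are points $\bar x_k\in\M$, numbers $U_k,B_k\ge0$ and numbers $\LL_k$ such that, with $X_k=\rms{\bm x_k-\bar x_k}$ and $\rho_k^2=U_k^2+X_k^2+B_k^2$,
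\begin{enumerate}
\item[(a)] $\LL_{k+1}\le\LL_k-\beta\rho_k^2/200$;
\item[(b)] $(U_k^2+B_k^2)/128\le\LL_k-\tau h(\bar x_k)\le\rho_k^2$;
\item[(c)] $G(\bar x_k)\le\rho_k/\tau$ and $\Res(\bm x_k,\bm\eta_k)\le8\rho_k/\tau$;
\item[(d)] $X_{k+1}\le\frac23X_k+12B_k+U_k$;
\item[(e)] $\rho_0\le16\tau(L_g+L_r)+10\rms{\bm x_0-\hat x_0}$.
\end{enumerate}
Moreover, from any starting tuple, $k$ gossip iterations preserve $\hat z$ and multiply $\rms{\bm z-\hat z}$ by at most $2(1-\sigma/2)^k$.
\end{lemma}
\begin{proof}See Appendix \ref{A}.\end{proof}

\begin{lemma}\label{l2}
For $y\in\U$, the minimizer $p(y)$ in \eqref{env} is unique. The function $\varphi$ is $C^1$, its gradient $\nabla\varphi(y)=y-p(y)$ is $1$-Lipschitz on $\U$, and
\begin{equation}\label{gradb}
\|\nabla\varphi(y)\|^2\le\dist^2(y,\M)+R^2/5000,\qquad G(p(y))\le\mu\|\nabla\varphi(y)\|.
\end{equation}
There are $c_0\in(0,\frac12)$ and $C_0>0$, depending only on $\M$, with the following property. Let $\hat y=y\in\U$ and $\rms{\bm y-y}\le\zeta\le c_0$. Apply \eqref{base} with $\tau=c_0/L$ to the costs $f_i+\frac\mu2\|\cdot-y_i\|^2$, starting at $\PP_\M(y_i)$. Then, for $k\ge C_0\gamma^{-1/2}\log(1/\zeta)$,
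\[
\rms{\bm x_k-p(y)}\le\zeta,\qquad\Res(\bm x_k,\bm\eta_k)\le\mu\|\nabla\varphi(y)\|+L\zeta,
\]
where $\Res$ is the residual of the original problem \eqref{prob}.
\end{lemma}
\begin{proof}See Appendix \ref{B}.\end{proof}

The geometric part uses two tools. The first is the finiteness principle of Fefferman and Shvartsman.

\begin{lemma}[\cite{fs}]\label{l3}
There is a constant $C_N$, depending only on $N$, such that the following holds. Let $F$ assign a nonempty compact convex subset of $\R^N$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^N$ points has a $1$-Lipschitz selection, then $F$ has a $C_N$-Lipschitz selection.
\end{lemma}

The second is a consequence of the preparation theorem for definable functions.

\begin{lemma}\label{l4}
Let $\{g_\pi\}$ be a definable family of real functions on a fixed bounded open box, and let $\theta>0$. There is $A\ge1$ such that, for every $\pi$ and at all points outside a set of measure at most $\theta$, the function $g_\pi$ is locally $C^1$ and $\|\nabla g_\pi\|\le A|g_\pi|$.
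\end{lemma}
\begin{proof}See Appendix \ref{C}.\end{proof}

\begin{definition}
Let $\kappa>0$. A level $E\in\R$ is \emph{$\kappa$-regular} if there is a $C_N$-Lipschitz field $V:\U\to\R^N$ such that, for all $y\in\U$,
\begin{equation}\label{field}
\|V(y)\|\le\sqrt{\kappa/b},\qquad\ip{\nabla\psi(y)}{V(y)}\ge\kappa-|\psi(y)-E|.
\end{equation}
\end{definition}

\begin{lemma}\label{l5}
Suppose also that Assumption \ref{a4} holds. There are $\Lambda$ and $N_0$, depending only on $\M$ and $\mathcal H$, such that for every $b>0$ the following holds with probability at least $9/10$ over $\omega$. For all $\kappa>0$, the levels that are not $\kappa$-regular are covered by $N_0$ intervals of length $\Lambda\kappa$.
\end{lemma}
\begin{proof}See Appendix \ref{D}.\end{proof}

Lemma \ref{l5} is the key step. Without the Lipschitz requirement, it would be a bound on near-critical values in the spirit of Yomdin \cite{yomdin}. Differentiating along definably chosen curves is an idea from \cite{kurdyka}, and Lipschitz fields adapted to subanalytic sets are classical in stratification theory \cite{parusinski}. We differentiate whole configurations of points, with respect to both the level and the tilt. This controls the size and the Lipschitz constant of $V$ at the same time.

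To describe a stage of Algorithm \ref{alg}, let $y_k$ be the network average of $\bm y$ at step $k$. Define reference variables by $v_0=0$, $m_0=0$ and
\begin{equation}\label{ref}
g_k=\nabla\psi(y_k),\qquad q_{k+1}=y_k-g_k,\qquad(v_{k+1},m_{k+1})=\Pi\big(v_k-\alpha(1-t_k)g_k,\,m_k\big).
\end{equation}
Here $q_0$ is $x_0$ in the first stage and the preceding $q_T$ afterwards. A stage is \emph{successful} if $\|g_k\|\le b$ for some $k$. Its \emph{level} is $E=\psi(q_0)$ and its \emph{decrease} is $e=\psi(q_0)-\psi(q_T)$.

\begin{lemma}\label{l6}
There is $b_0>0$, depending only on $\M$, such that for $b\le b_0$ and every $\omega$ the following holds with probability at least $9/10$. Up to the end of the first successful stage,
\begin{equation}\label{emul}
y_k\in\U,\qquad\rms{\bm y-y_k}\le b^5,\qquad\|y_k-q_k-t_kv_k\|\le b^4.
\end{equation}
The decreases of the stages before that one sum to at most $R^2$. Each of those stages satisfies
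\begin{equation}\label{stage}
e\ge\frac{Tb^2}8\ge b^2,\quad m_T^2\le8\alpha e,\quad\sum_{k<T}\|g_k\|^2\le8e,\quad\max_{k<T}|\psi(y_k)-E|\le20e,\quad\sum_{k<T}(1-t_k)\ge\frac T4.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{E}.\end{proof}

\begin{lemma}\label{l7}
Let $b$ be small enough that $\alpha T\ge1$ and $\alpha\ge8b^6$. There is $C_1$, depending only on $N$, such that the level of a stage satisfying \eqref{emul} and \eqref{stage} is not $\kappa$-regular for any $\kappa\ge C_1e$.
\end{lemma}
\begin{proof}See Appendix \ref{F}.\end{proof}

Lemma \ref{l1} already gives a valid form of the $\mathcal O(1/K)$ rate stated in \cite{source}.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $\tau=10^{-4}/L$ and $\rms{\bm x_0-\hat x_0}\le R/16000$. Then the loopless iteration \eqref{base} satisfies
\[
\min_{0\le k<K}\Res(\bm x_k,\bm\eta_k)^2\le\frac{CL^2\Delta^2}{\sqrt\gamma\,K}
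\]
with an absolute constant $C$.
\end{theorem}
\begin{proof}See Appendix \ref{G}.\end{proof}

The next theorem is our main result.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a4} hold. There are $\epsilon_0=\epsilon_0(\M)>0$ and $C=C(\M,\mathcal H)$ such that, for every $\epsilon\in(0,\epsilon_0L]$ and every $x_0\in\M$, the following holds with probability at least $4/5$. Algorithm \ref{alg} reports an $\epsilon$-stationary solution $(\bm x,\bm\eta)$ within
\begin{equation}\label{main}
C\sqrt{\frac{L}{\gamma\epsilon}}\ \log^{5/2}\frac L\epsilon
\end{equation}
iterations. Moreover, $\rms{\bm x-x^*}\le(\epsilon/L)^5$ for a point $x^*\in\M$ with $G(x^*)\le\epsilon$.

Without Assumption \ref{a4}, the same conclusions hold with \eqref{main} replaced by $C(\M)\gamma^{-1/2}(L/\epsilon)^2\log(L/\epsilon)$.
\end{theorem}
\begin{proof}See Appendix \ref{H}.\end{proof}

\begin{remark}
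For a sufficiently large budget of $K$ iterations, take $\epsilon$ to be a suitable multiple of $L\log^5K/(\gamma K^2)$. The best reported pair then satisfies
\[
\Res(\bm x,\bm\eta)^2=\mathcal O\Big(\frac{L^2\log^{10}K}{\gamma^2K^4}\Big).
\]
Interleaving $j$ independent runs lowers the failure probability to $5^{-j}$.

The constant $C$ in \eqref{main} is not explicit and may grow quickly with the dimension. The theorem therefore does not conflict with dimension-free lower bounds. We do not claim that the exponent is optimal among all algorithms.
\end{remark}

\section{Examples}\label{sec5}

We apply Theorem \ref{t2} to the two test problems of \cite{source}. In both, $\M$ is the Stiefel manifold of $d\times d'$ matrices and $f_i(x)=-\frac12\operatorname{tr}(x^\top A_i^\top A_ix)$. The comparison is analytical, and we report no numerical experiments.

\subsection{SPCA Problem}

Sparse principal component analysis uses $r=\lambda\|\cdot\|_1$. The functions $-\frac12\operatorname{tr}(x^\top Sx)+\lambda\|x\|_1$ form a semialgebraic family with parameter $(S,\lambda)$. Hence \eqref{main} holds with $L=\mathcal O(\max_i\|A_i\|_2^2+\lambda)$ and with constants that depend only on $d$ and $d'$. No eigengap or strict complementarity is needed.

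No sharper analysis of PR-EXTRA can give this bound. Take $d=2$, $d'=1$, $\lambda=0$ and $A_i^\top A_i=\operatorname{diag}(1,1+8\epsilon)$ with $\epsilon\le1$. At the point with angle $\vartheta$ we have $\|\grad f\|=4\epsilon|\sin2\vartheta|$. Start all nodes at $\vartheta=\pi/4$. Both PR-EXTRA and the algorithm of \cite{proxgt} then reduce to $x\leftarrow\PP_\M(x-\alpha'\grad f(x))$, which changes $\vartheta$ by at most $4\alpha'\epsilon$. The residual is at least $2\epsilon$ while $|\vartheta-\pi/4|\le\pi/6$. With bounded stepsizes, these methods thus need $\Omega(1/\epsilon)$ iterations, compared with $\tilde{\mathcal O}(\epsilon^{-1/2})$ for APR-EXTRA.

\subsection{CISE Problem}

Coordinate-independent sparse estimation uses $r=\lambda\|\cdot\|_{2,1}$, a multiple of the sum of the Euclidean norms of the rows. This function is semialgebraic, so the same uniform bound applies.

\section{Conclusion}\label{sec6}

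For subanalytic composite problems on compact manifolds, we have improved the distributed convergence rate from $\mathcal O(1/K)$ to $\tilde{\mathcal O}(1/K^4)$ without raising the cost of an iteration. The method uses shared randomness and an inner loop of length $\mathcal O(\gamma^{-1/2}\log(1/\epsilon))$. It remains open whether either can be removed. Explicit constants for particular problems, such as sparse principal component analysis, would also be of interest.

\appendix

\section{Proof of Lemma \ref{l1}}\label{A}

Put $\delta=R/1000$. Then $\tau L_f\le10^{-4}$ and $\tau(L_g+L_r)\le\delta/10$.

\emph{Step 1: projections and exact proximal points.} For $y\in\M$, $\nu\in N_y$ with $\|\nu\|\le R/2$, and any $c\in\R^N$,
\begin{equation}\label{calm}
\|\PP_\M(y+\nu+c)-y\|\le4\|c\|.
\end{equation}
Indeed, by \eqref{geom}, the projection $x$ satisfies $\|x-y\|^2\le2\ip{\nu+c}{x-y}\le\frac12\|x-y\|^2+2\|c\|\|x-y\|$.

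Let $\dist(z,\M)\le\delta$, and let $\bar x$ minimize $\tau r+\frac12\|\cdot-z\|^2$ on $\M$. Comparison with $\PP_\M(z)$ gives $\|\bar x-z\|^2\le\delta^2+0.2\delta(\|\bar x-z\|+\delta)$, so $\|\bar x-z\|\le1.2\delta$. The optimality condition is
\begin{equation}\label{opt}
z-\bar x=\tau\bar\chi+\bar\nu,\qquad\bar\chi\in\partial r(\bar x),\quad\bar\nu\in N_{\bar x},\quad\|\bar\nu\|\le2\delta.
\end{equation}
Convexity and \eqref{geom} give
\begin{equation}\label{proxreg}
\tau r(y)\ge\tau r(\bar x)+\ip{z-\bar x}{y-\bar x}-10^{-3}\|y-\bar x\|^2\qquad(y\in\M).
\end{equation}
Adding two such inequalities shows that $\bar x$ is unique and $2$-Lipschitz in $z$. We let $\bar x_k$ be this point for $z=\hat z_k$. Step 4 verifies that $\dist(\hat z_k,\M)\le\delta$.

\emph{Step 2: tracking at one node.} Assume that $\hat z_k$ and $\hat z_{k+1}$ are within $\delta$ of $\M$. Drop the indices $i,k$, and mark index $k+1$ by $+$. Optimality in \eqref{eta} gives $\xi^+=\tau\PP_{T_x}\chi$ for some $\chi\in\partial r(x+\eta)$. Thus $\|\xi\|\le\tau L_r$ and $\|\eta\|\le2\tau L_r$ at every iteration. Put $a=\|x-\bar x\|$ and $\zeta=\|z-\hat z\|$. By \eqref{calm} and \eqref{opt},
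\begin{equation}\label{crude}
a\le8\tau L_r+4\zeta\le\delta+4\zeta.
\end{equation}
We claim that
\begin{equation}\label{track}
a^+\le\tfrac12a+8\zeta+4\zeta^++6\|\hat z^+-\hat z\|,\qquad\|\eta\|\le2a+\zeta.
\end{equation}
If $\zeta\ge\delta$, this follows from \eqref{crude} at index $k+1$ and from $\|\eta\|\le\delta$.

Let $\zeta<\delta$. Then $\|z-x\|\le\dist(z-\xi,\M)+\|\xi\|\le2.2\delta$. Since $\PP_{T_x}(z-x)=\PP_{T_x}\xi$, the vector $\nu=z-x-\eta-\tau\chi$ equals $\PP_{N_x}(z-x-\tau\chi)$, and $\|\nu\|\le3\delta$. Put $c=x+\eta-\bar x$. Monotonicity of $\partial r$ gives $\ip{z-\hat z-c-\nu+\bar\nu}{c}\ge0$. Using \eqref{geom} and $\|\eta\|\le a+\|c\|$, we get
\begin{align*}
\|c\|^2&\le\zeta\|c\|+\ip{\nu}{\bar x-x}+\ip{\bar\nu}{x-\bar x}+\ip{\bar\nu}{\eta}\\
&\le\zeta\|c\|+0.0025a^2+0.002a(a+\|c\|).
\end{align*}
Hence $\|c\|\le\zeta+0.07a$, which proves the bound on $\eta$. Next,
\[
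z^+-\xi^+=\bar x+\PP_{N_{\bar x}}(z-x)+\big[c+(\PP_{N_x}-\PP_{N_{\bar x}})(z-x)+z^+-z\big].
\]
So \eqref{calm} gives $\|x^+-\bar x\|\le4(\zeta+0.073a+\|z^+-z\|)$. Now use $\|z^+-z\|\le\zeta+\zeta^++\|\hat z^+-\hat z\|$ and $\|\bar x^+-\bar x\|\le2\|\hat z^+-\hat z\|$ to obtain \eqref{track}.

\emph{Step 3: gossip.} We have $\hat s_k=0$, so $\hat z_k=\hat u_k$. Put $\bm d_k=\bm u_{k+1}-\bm u_k$ and $\varrho=1-\sigma$. On an eigenspace of $(I_n-W)/2$ with eigenvalue $\lambda\in[\sigma^2,1]$, the updates \eqref{gs}--\eqref{gz} give
\[
z_k=a_kz_0+\sum_{j<k}a_{k-1-j}d_j,
\]
where $a_0=1$, $a_1=1-\lambda$ and $a_{k+1}=(1+\varrho^2-\lambda)a_k-\varrho^2a_{k-1}$. Write $1+\varrho^2-\lambda=2\varrho\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. Then, with the limit taken at $\vartheta=0$,
\[
a_k=\varrho^k\Big[\frac{\cos((k+\frac12)\vartheta)}{\cos(\vartheta/2)}+\sigma\frac{\sin k\vartheta}{\sin\vartheta}\Big],\qquad|a_k|\le\varrho^k(\sqrt2+\sigma k)\le2(1-\sigma/2)^k.
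\]
With $\bm d_k=0$, this proves the statement on gossip iterations.

\emph{Step 4: recursions.} Define
\[
F_k=\hat z_k-\bar x_k+\tau\nabla f(\bar x_k),\qquad U_k=\rms{(u_{i,k}-\bar x_k+\tau\nabla f_i(\bar x_k))_i}.
\]
Then $\|F_k\|\le U_k$ and $\rms{\bm d_k}\le\beta(U_k+2X_k)$. Also $\hat z_{k+1}-\hat z_k=-\beta(F_k-e_k)$ with $\|e_k\|\le2X_k$. Set $B_0=2\rms{\bm z_0-\hat z_0}$ and
\begin{equation}\label{rB}
B_{k+1}=(1-\sigma/2)B_k+2\beta(U_k+2X_k).
\end{equation}
Step 3 gives $\rms{\bm z_k-\hat z_k}\le B_k$. As long as the averages stay within $\delta$ of $\M$, \eqref{track} and the $u$-update give
\begin{align}
X_{k+1}&\le\tfrac12X_k+12B_k+14\beta(U_k+2X_k),\label{rX}\\
U_{k+1}&\le(1-\beta)U_k+2\beta X_k+2\|\bar x_{k+1}-\bar x_k\|\le(1-\beta)U_k+\beta(4\|F_k\|+10X_k).\label{rU}
\end{align}

We show by induction that $\dist(\hat z_k,\M)\le\delta$, $B_k\le\delta/8$ and $U_k\le23\delta$. At $k=0$, this follows from the initialization, \eqref{crude} and $U_0\le X_0+\tau L_g$. The same bounds give (e).

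Assume the claim at $k$, and let $y=\PP_\M(\hat z_k)$. By \eqref{calm}, $\rms{\bm x_k-y}\le4B_k+4\tau L_r$. Therefore
\[
\|\hat z_{k+1}-y\|\le(1-\beta)\delta+\beta(4B_k+4\tau L_r+\tau L_g)\le\delta.
\]
Moreover, $\|F_k\|\le2\delta$, and $X_k\le1.5\delta$ by \eqref{crude}. So \eqref{rU} gives $U_{k+1}\le23\delta$. Since $52\beta\le\sigma/16$, \eqref{rB} gives $B_{k+1}\le\delta/8$. This closes the induction, and (d) follows from \eqref{rX}.

\emph{Step 5: descent.} Put $H_k=\tau h(\bar x_k)+\frac12\|F_k\|^2$, $d=\hat z_{k+1}-\hat z_k$ and $c=\bar x_{k+1}-\bar x_k$, so that $\|c\|\le2\|d\|$. Smoothness of $f$ and \eqref{proxreg} at $\bar x_{k+1}$ give
\[
\tau h(\bar x_{k+1})-\tau h(\bar x_k)\le\ip{F_k+d-c}{c}+0.002\|c\|^2.
\]
Also $\|F_{k+1}-(F_k+d-c)\|\le10^{-4}\|c\|$. The terms $\ip{F_k}{c}$ cancel in $H_{k+1}-H_k$, and we obtain
\[
H_{k+1}-H_k\le\ip{F_k}{d}+10^{-3}\|F_k\|\|d\|+5\|d\|^2\le-\tfrac\beta4\|F_k\|^2+4\beta X_k^2.
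\]
Squaring \eqref{rB}--\eqref{rU} and using convexity of the square gives
\begin{align*}
B_{k+1}^2&\le(1-\sigma/2)B_k^2+40\beta^2\sigma^{-1}(U_k^2+X_k^2),\\
X_{k+1}^2&\le\tfrac12X_k^2+576B_k^2+3920\beta^2(U_k^2+X_k^2),\\
U_{k+1}^2&\le(1-\beta)U_k^2+\beta(32\|F_k\|^2+200X_k^2).
\end{align*}
Define $\LL_k=H_k+U_k^2/128+14\beta X_k^2+B_k^2/5$. Since $\sigma=10^5\beta$,
\[
\LL_{k+1}-\LL_k\le\beta\big[-U_k^2/128-X_k^2-B_k^2+10^{-4}(U_k^2+X_k^2)\big].
\]
This proves (a), and (b) follows from $\|F_k\|\le U_k$.

By \eqref{opt}, $\tau G(\bar x_k)\le\|F_k\|\le\rho_k$. In the notation of Step 2,
\[
\tau\PP_{T_x}(\nabla f(x)+\chi)=\PP_{T_x}(\tau\nabla f(x)+z-x)-\eta,
\]
which has norm at most $\|F_k\|+4a+2\zeta$. Together with \eqref{track}, $\rms{\bm x_k-\hat x_k}\le X_k$ and $\tau L\le1$, this gives $\tau\Res\le U_k+7X_k+3B_k\le8\rho_k$. Thus (c) holds.\qed

\section{Proof of Lemma \ref{l2}}\label{B}

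Let $h_y=h+\frac\mu2\|\cdot-y\|^2$, and let $G_y$ be the measure $G$ for this objective. Take $x\in\M$ with $\|x-y\|\le R/4$. Every vector in $\nabla f(x)+\partial r(x)+\mu(x-y)$ has norm at most $L_g+L_r+\mu R/4$. Split it into tangent and normal parts and apply \eqref{geom}. Since $(3\mu/4-L)/2\ge\mu/3$, we get
\begin{equation}\label{sc}
h_y(x')\ge h_y(x)-G_y(x)\|x'-x\|+\tfrac\mu3\|x'-x\|^2\qquad(x'\in\M).
\end{equation}

By \eqref{osc}, a minimizer $x$ of $h_y$ satisfies $\|x-y\|^2\le\dist^2(y,\M)+R^2/5000\le R^2/16$. It has $G_y(x)=0$, so it is unique by \eqref{sc}. Danskin's theorem gives $\nabla\varphi(y)=y-p(y)$, and \eqref{gradb} follows. Adding \eqref{sc} at $p(y)$ and at $p(y')$ gives
\[
\ip{y-y'}{p(y)-p(y')}\ge\tfrac23\|p(y)-p(y')\|^2.
\]
Hence $y\mapsto y-p(y)$ is $1$-Lipschitz. Taking $x'=p(y)$ in \eqref{sc} also gives
\begin{equation}\label{pl}
h_y(x)-h_y(p(y))\le G_y(x)^2/\mu,\qquad\|x-p(y)\|\le3G_y(x)/\mu\qquad(\|x-y\|\le R/4).
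\end{equation}

The modified costs define the objective $h_y$ up to an additive constant. For small $c_0$, they satisfy Assumption \ref{a2} with constants $L_f+\mu$ and $L_g+2\mu\Delta$. By \eqref{calm}, $\rms{\bm x_0-\PP_\M(y)}\le4\zeta$. So Lemma \ref{l1} applies to $h_y$ once $c_0$ is small in terms of $\M$.

Part (e) gives $\rho_0\le C'c_0$, and hence $\|\bar x_0-y\|\le R/8+(C'+4)c_0$. Here $C'$ depends on $\M$ but not on $c_0$. Parts (a) and (b) give $h_y(\bar x_k)\le h_y(\bar x_0)+\rho_0^2/\tau$. Therefore
\[
\|\bar x_k-y\|^2\le\big(R/8+(C'+4)c_0\big)^2+R^2/5000+2C'^2c_0L/\mu\le R^2/16
\]
for small $c_0$, which we now fix. Below, $c$ and $C$ depend only on $\M$.

By \eqref{pl}, (b) and (c),
\[
0\le\LL_k-\tau h_y(p(y))\le\big(1+1/(\tau\mu)\big)\rho_k^2.
\]
By (a), the middle quantity is thus at most $Ce^{-c\sqrt\gamma k}$. Part (b) gives a bound of the same form for $U_k$ and $B_k$, and (d) then gives one for $X_k$. So $\rho_k\le Ce^{-c\sqrt\gamma k}$.

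By \eqref{pl} and (c), $\rms{\bm x_k-p(y)}\le C\rho_k$. The residual of \eqref{prob} exceeds that of $h_y$ by at most $\mu\rms{\bm x_k-y}$. It is therefore at most $\mu\|y-p(y)\|+CL\rho_k$. A large enough $C_0$ gives both claims.\qed

\section{Proof of Lemma \ref{l4}}\label{C}

Here and in Appendix \ref{D} we use the following standard facts \cite{vdd,vdm}.
\begin{itemize}
\item A definable function on an open set is $C^1$ on an open subset of full measure. The boundary of a definable set has measure zero.
\item The members of a definable family of subsets of $\R$ have a bounded number of components. For a definable family of functions of one variable, the domains split into a bounded number of points and intervals on which the function is $C^1$ and monotone.
\item A definable family of nonempty sets has a definable choice function.
\end{itemize}
We also use the preparation theorem \cite[Theorem 2.1]{vds}. It states that the domain of a definable function $g(\pi,t)$, $t\in\R$, is covered by finitely many definable sets, on each of which
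\[
g(\pi,t)=a(\pi)\,|t-c(\pi)|^{\lambda}\,U(\pi,t),\qquad t\ne c(\pi),\qquad|U-1|<\tfrac12,
\]
with a rational exponent $\lambda$ and definable functions $a,c,U$.

Consider first one variable. For each $\pi$, the domain splits into a bounded number of points and intervals on which one such representation holds and $U$ is $C^1$ and monotone. On such an interval, either $g\equiv0$, or
\[
|g'/g|\le\frac{|\lambda|}{|t-c|}+2|U'|,\qquad\int|U'|\,dt\le1.
\]
Hence $\{|g'|>A|g|\}$ has measure at most $C/A$, with $C$ independent of $\pi$.

For several variables, apply this to each partial derivative, treating the other variables as parameters. Then use Fubini's theorem and take $A$ large.\qed

\section{Proof of Lemma \ref{l5}}\label{D}

Consider the envelopes \eqref{env} for $h\in\mathcal H$ and $\mu>0$. Those that are $C^1$ on $\U$ form a definable family $\{\varphi_\pi\}$, which contains our $\varphi$. Write $\omega=bu$ with $u\in Q=(-1,1)^N$. Put $J=2^N$ and $D=\sqrt{\kappa/b}$. Let $R_0\ge1$ bound $\|y\|$ on $\U$.

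\emph{Step 1: reduction to finite configurations.} Call $E$ \emph{$\kappa$-obstructed} if there are points $y_1,\dots,y_J\in\U$, not necessarily distinct and with mutual distances at most $2JD$, for which the system
\begin{equation}\label{sys}
\|V_j\|\le D,\qquad\|V_i-V_j\|\le\|y_i-y_j\|,\qquad\ip{\nabla\psi(y_j)}{V_j}\ge\kappa-|\psi(y_j)-E|
\end{equation}
has no solution $V_1,\dots,V_J$.

Suppose that $E$ is not $\kappa$-obstructed. Let $F(y)$ be the set of vectors that satisfy \eqref{field} at $y$. It is nonempty, compact and convex. Given at most $J$ points, join two of them when their distance is at most $2D$. Each component has diameter at most $2JD$, so \eqref{sys} can be solved on it. For points in different components, $\|V_i-V_j\|\le2D<\|y_i-y_j\|$ holds automatically. By Lemma \ref{l3}, $E$ is $\kappa$-regular.

The sets of obstructed levels form a definable family in $(\pi,b,u,\kappa)$, so each has at most $N_0$ components. For $\Lambda>0$, let $Z\subset Q$ be the set of $u$ such that, for some $\kappa>0$, the $\kappa$-obstructed levels contain an open interval of length $\Lambda\kappa$. It suffices to find $\Lambda$ such that $|Z|\le|Q|/10$ for all $\pi$ and $b$.

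\emph{Step 2: a definable family of obstructions.} By definable choice, for $u\in Z$ and $t\in(0,1)$ there are $\kappa(u)>0$, $E_0(u)$ and points $y_j(u,t)$ showing that the level
\[
E(u,t)=E_0(u)+t\Lambda\kappa(u)
\]
is $\kappa(u)$-obstructed. These choices are definable jointly in $(\pi,b,\Lambda,u,t)$. Put
\[
z(u)=\frac{\nabla E_0(u)}{b},\qquad\Gamma_j(u,t)=\varphi_\pi(y_j)+b\ip{u}{y_j}-E(u,t).
\]
Extend all these functions by zero where they are undefined.

Apply Lemma \ref{l4} on $Q\times(0,1)$ to $\kappa$, to each $\Gamma_j$, and to the coordinates of $y_j$, $y_i-y_j$ and $y_j-z$. Choose the exceptional sets to have total measure at most $|Q|/20$. Since $\Lambda$ is one of the parameters of the family, the resulting constant $A$ \emph{does not depend on $\pi$, $b$ or $\Lambda$}. We may therefore fix
\[
\Lambda=A(4J+2A^2R_0).
\]

Suppose that $|Z|>|Q|/10$. Then there is a point $(u,t)$, with $u$ in the interior of $Z$, near which $E_0$ and all the listed functions are $C^1$, and at which the bounds of Lemma \ref{l4} hold. We solve \eqref{sys} at this point, which is a contradiction.

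\emph{Step 3: varying the level.} Assume that $D>1$ or $\|z-y_1\|<(2J+2A^2R_0)D$. Put $V_j=\partial_ty_j/\Lambda$. Since $z$ does not depend on $t$,
\[
\|V_j\|\le\frac A\Lambda\min\{R_0,\|y_j-z\|\}\le D,\qquad\|V_i-V_j\|\le\frac A\Lambda\|y_i-y_j\|\le\|y_i-y_j\|.
\]
Differentiating $\Gamma_j$ in $t$ gives
\[
\ip{\nabla\psi(y_j)}{V_j}=\kappa+\partial_t\Gamma_j/\Lambda\ge\kappa-|\Gamma_j|.
\]
As $\Gamma_j=\psi(y_j)-E$, the system \eqref{sys} is solved.

\emph{Step 4: varying the tilt.} Otherwise, $D\le1$ and $\|z-y_1\|\ge(2J+2A^2R_0)D$. Let $a=(z-y_1)/\|z-y_1\|$. Let $\partial$ denote the derivative in $(u,t)$ along the vector
\[
\big(a,\ -t\ip{\nabla\kappa}{a}/\kappa\big).
\]
This vector has length at most $2A$, and $\partial(t\kappa)=0$. Hence
\[
\ip{\nabla\psi(y_j)}{\partial y_j}=b\ip{a}{z-y_j}+\partial\Gamma_j\ge2A^2R_0\,bD-2A^2|\Gamma_j|.
\]
Put $V_j=D\,\partial y_j/(2A^2R_0)$. Then $\|V_j\|\le D$ and $\|V_i-V_j\|\le(D/R_0)\|y_i-y_j\|\le\|y_i-y_j\|$. Moreover,
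\[
\ip{\nabla\psi(y_j)}{V_j}\ge bD^2-|\Gamma_j|=\kappa-|\Gamma_j|.
\]
So \eqref{sys} is solved in this case too.\qed

\section{Proof of Lemma \ref{l6}}\label{E}

Throughout, $b$ is small in terms of $\M$, and $C$ depends only on $\M$. Within a stage, $m_k$ is nondecreasing and $\|v_k\|\le m_k$.

\emph{Step 1: safe steps.} Call a step \emph{safe} if all earlier steps are safe, $\dist(q_k,\M)\le R/50$ and $m_k\le R/100$. This is decided before $t_k$ is drawn. We claim that at a safe step the local and reference variables satisfy
\begin{equation}\label{loc}
\rms{\bm q-q_k}\le b^5,\qquad\rms{(\bm v,\bm m)-(v_k,m_k)}\le2kb^5,
\end{equation}
and that \eqref{emul} holds.

Indeed, \eqref{loc} gives $\rms{\bm q+t_k\bm v-q_k-t_kv_k}\le(1+2T)b^5\le b^4$. Gossip preserves the average and multiplies the disagreement by at most $2(1-\sigma/2)^I\le b$. This proves \eqref{emul}. Lemma \ref{l2} then gives $\rms{\bm x-p(y_k)}\le b^5$. Since $q_{k+1}=p(y_k)-\omega$ and $\Pi$ is nonexpansive, \eqref{loc} holds at the next step.

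At a safe step, $y_k$ and the segment $[q_k,q_k+v_k]$ lie within $0.031R$ of $\M$. By \eqref{gradb}, $\|g_k\|\le0.04R$. So the segment $[y_k,q_{k+1}]$ also lies in $\U$.

\emph{Step 2: energy.} Put $\mathcal E_k=\psi(q_k)+(\|v_k\|^2+m_k^2)/(2\alpha)$. At a safe step, $\psi(q_{k+1})\le\psi(y_k)-\frac12\|g_k\|^2$. The map $\Pi$ does not increase norms. Therefore
\[
\mathcal E_{k+1}-\mathcal E_k\le\psi(y_k)-\psi(q_k)-(1-t_k)\ip{g_k}{v_k}-\tfrac{1-\alpha}2\|g_k\|^2.
\]
Let $y(t)=q_k+tv_k$, and define
\[
Y_k=\psi(y(t_k))-\psi(q_k)-(1-t_k)\ip{\nabla\psi(y(t_k))}{v_k}-\tfrac18\|\nabla\psi(y(t_k))\|^2.
\]
Set $Y_k=0$ at steps that are not safe. By \eqref{emul} and $\alpha\le1/4$, a safe step satisfies
\begin{equation}\label{en}
\mathcal E_{k+1}-\mathcal E_k\le Y_k-\tfrac14\|g_k\|^2+Cb^4.
\end{equation}

\emph{Step 3: concentration.} Condition on the past at a safe step. Put $\nu=\|v_k\|$ and $a(t)=\|\nabla\psi(y(t))\|$, and write $Y_k=Y^\circ-a(t_k)^2/8$. Integration by parts gives $\mathbb EY^\circ=0$. Moreover,
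\[
|Y^\circ|\le\nu\Big(\int_0^{t_k}a(t)\,dt+(1-t_k)a(t_k)\Big)\le\nu\max a.
\]
The function $a$ is $\nu$-Lipschitz on $[0,1]$. If $\max a\ge10\nu$, then $a\ge0.9\max a$, and so $Y_k\le0$. Otherwise, $Y_k\le10\nu^2$ and
\[
\mathbb EY_k^2\le(2+1.25)^2\nu^2\,\mathbb Ea(t_k)^2\le-85\nu^2\,\mathbb EY_k.
\]
Since $e^x\le1+x+x^2$ for $x\le1$, both cases give $\mathbb Ee^{\lambda Y_k}\le1$ whenever $\lambda\ge0$ and $\lambda\nu^2\le1/100$.

For this paragraph only, number the steps consecutively across stages. Fix a starting index $j\le b^{-3}$ and a threshold $\theta=2^ib^3\le R^2$ with an integer $i\ge0$. The process
\[
k\mapsto\exp\Big(\frac1{100\theta}\sum_{l=j}^{k-1}Y_l\,\mathbf 1\{\|v_l\|^2\le\theta\}\Big)
\]
is a nonnegative supermartingale that starts at $1$. It ever exceeds $b^{-4}$ with probability at most $b^4$. There are at most $C\ell b^{-3}$ pairs $(j,\theta)$. Also, by Hoeffding's inequality, a given stage has $\sum_k(1-t_k)<T/4$ with probability at most $e^{-T/8}$. Thus, with probability at least $9/10$, none of these processes exceeds $b^{-4}$, and the first $b^{-3}$ stages all have $\sum_k(1-t_k)\ge T/4$. We work on this event.

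Consider a stage within the first $b^{-3}$ steps, and indices $0\le j<k\le T$ such that step $k-1$ is safe. Choose the least threshold $\theta\ge m_{k-1}^2$. Then
\[
\sum_{l=j}^{k-1}Y_l\le400\ell\theta\le800\ell m_k^2+400\ell b^3.
\]
We have $800\ell=1/(4\alpha)$ and $400\ell b^3+CTb^4\le b^2$. So \eqref{en} gives
\begin{equation}\label{en2}
\mathcal E_k+\frac14\sum_{l=j}^{k-1}\|g_l\|^2\le\mathcal E_j+\frac{m_k^2}{4\alpha}+b^2.
\end{equation}
In particular, for $j=0$,
\begin{equation}\label{en3}
\psi(q_k)+\frac{m_k^2}{4\alpha}+\frac14\sum_{l<k}\|g_l\|^2\le E+b^2.
\end{equation}

\emph{Step 4: all relevant steps are safe.} By \eqref{en3}, an unsuccessful stage with safe steps has $e\ge Tb^2/4-b^2\ge Tb^2/8\ge b^2$. So the levels decrease until the first success, and they are at most $\psi(x_0)$.

We have $\varphi(x_0)\le10^{-4}R^2$ by \eqref{osc}, and $\varphi\ge\frac12\dist^2(\cdot,\M)$. Thus \eqref{en3} yields
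\[
\tfrac12\dist^2(q_k,\M)+\frac{m_k^2}{4\alpha}\le10^{-4}R^2+2\Delta\|\omega\|+b^2\le1.5\cdot10^{-4}R^2.
\]
Hence the next step is safe, and the induction continues.

Since $\varphi\ge0$, the decreases sum to at most $10^{-4}R^2+2\Delta\|\omega\|\le R^2$. The unsuccessful stages therefore contain at most $8R^2/b^2$ steps. As $8R^2/b^2+T\le b^{-3}$, the induction reaches the end of the first successful stage.

\emph{Step 5: the remaining bounds.} In an unsuccessful stage, \eqref{en3} at $k=T$ and $e\ge b^2$ give $m_T^2\le8\alpha e$ and $\sum_k\|g_k\|^2\le8e$. For every $k$, \eqref{en3} also gives $\psi(q_k)\le E+e$. From \eqref{en2} between $k$ and $T$,
\[
E-e=\psi(q_T)\le\psi(q_k)+\frac{3m_T^2}{4\alpha}+b^2\le\psi(q_k)+7e.
\]
Thus $|\psi(q_k)-E|\le8e$. Finally, $|\psi(y_k)-\psi(q_{k+1})|\le\frac32\|g_k\|^2\le12e$. This proves \eqref{stage}.\qed

\section{Proof of Lemma \ref{l7}}\label{F}

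The argument is a discrete form of the virial identity of mechanics. Suppose that $E$ is $\kappa$-regular for some $\kappa\ge20e$, and let $V$ be the corresponding field. Write
\[
\alpha(1-t_k)g_k=v_k-v_{k+1}-c_k.
\]
The formula for $\Pi$ shows that $\|c_k\|=m_{k+1}-m_k$, so $\sum_{k<T}\|c_k\|=m_T$. Summation by parts, with $v_0=0$, gives
\begin{align*}
S&:=\alpha\sum_{k<T}(1-t_k)\ip{g_k}{V(y_k)}\\
&=-\ip{v_T}{V(y_{T-1})}-\sum_{k<T}\ip{c_k}{V(y_k)}+\sum_{k=1}^{T-1}\ip{v_k}{V(y_k)-V(y_{k-1})}\\
&\le2m_T\sqrt{\kappa/b}+C_N\,m_T\sum_{k=1}^{T-1}\|y_k-y_{k-1}\|.
\end{align*}
Since $m_T\le\sqrt{8\alpha e}$ and $\sqrt{\alpha/b}\le\alpha T$, the first term is at most $6\alpha T\sqrt{\kappa e}$.

By \eqref{ref} and \eqref{emul}, $\|y_k-y_{k-1}\|\le\|g_{k-1}\|+m_T+b^4$. Using \eqref{stage}, $\alpha T\ge1$ and $\alpha e\ge8b^8$, we get
\[
m_T\sum_{k=1}^{T-1}\|y_k-y_{k-1}\|\le\sqrt{8\alpha e}\,\big(\sqrt{8Te}+T\sqrt{8\alpha e}+Tb^4\big)\le17\alpha Te.
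\]

On the other hand, \eqref{field} and \eqref{stage} give $S\ge\alpha T(\kappa-20e)/4$. Therefore
\[
\kappa-20e\le24\sqrt{\kappa e}+68C_Ne.
\]
This fails for all $\kappa\ge C_1e$ when $C_1\ge20$ is large enough in terms of $C_N$.\qed

\section{Proof of Theorem \ref{t1}}\label{G}

By \eqref{osc} and Lemma \ref{l1}(b),(e), we have $\tau h^*\le\LL_k$ and $\LL_0\le\tau h^*+2\Delta^2$. Parts (a) and (c) then give
\[
\sum_{k\ge0}\Res(\bm x_k,\bm\eta_k)^2\le\frac{64}{\tau^2}\cdot\frac{200}\beta\cdot2\Delta^2.
\]
Substituting $\tau$ and $\beta$ proves the claim.\qed

\section{Proof of Theorem \ref{t2}}\label{H}

Choose $\epsilon_0$ so that $b$ meets the requirements of Lemmas \ref{l6} and \ref{l7}, and so that $b^5\le c_0$. The events of Lemmas \ref{l5} and \ref{l6} hold together with probability at least $4/5$. We work on their intersection.

\emph{A successful stage gives the solution.} If $\|g_k\|\le b$, then $\|\nabla\varphi(y_k)\|\le b+\|\omega\|\le2\sqrt Nb$. By \eqref{emul}, Lemma \ref{l2} applies with $\zeta=b^5$. The pair reported at this step satisfies
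\[
\Res(\bm x,\bm\eta)\le2\sqrt N\mu b+Lb^5\le\epsilon.
\]
The point $x^*=p(y_k)$ has $G(x^*)\le\epsilon$ by \eqref{gradb}, and $\rms{\bm x-x^*}\le b^5\le(\epsilon/L)^5$.

\emph{There are few unsuccessful stages.} Consider the stages before the first successful one. Their decreases lie in $[b^2,R^2]$, which is covered by $\mathcal O(\ell)$ dyadic intervals $(a/2,a]$.

Fix one such interval, and consider the stages whose decrease lies in it. By Lemma \ref{l7}, their levels are not $C_1a$-regular. By Lemma \ref{l5}, these levels lie in $N_0$ intervals of length $\Lambda C_1a$. The level falls at every stage, and by more than $a/2$ at each of these stages. So any two of their levels differ by more than $a/2$. There are thus at most $N_0(1+2\Lambda C_1)$ such stages.

Summing over the dyadic intervals, the first successful stage is among the first $C\ell$ stages, where $C=C(\M,\mathcal H)$. Each stage takes
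\[
T(2I+1)=\mathcal O\big(\ell^{3/2}(\gamma b)^{-1/2}\big)
\]
iterations. Since $b$ equals $\epsilon/L$ times a constant that depends only on $\M$, this proves \eqref{main}.

\emph{The general case.} Without Assumption \ref{a4}, use Lemma \ref{l6} alone. At most $8R^2/b^2+T$ steps are taken up to the end of the first successful stage. Each takes $2I+1$ iterations, which gives the second bound.\qed

\end{document}
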